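# A Projection Proof of Support Recovery for Penalized Interaction Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized interaction estimation recovers the pairwise interactions of a quadratic regression without a heredity assumption. Wang, Jiang and Zhu (2019) derived its support recovery and error bounds from a primal–dual witness construction and four probabilistic lemmas. We give a simpler, self-contained proof. Under irrepresentability, the population projection onto the true support maps every $\ell_1$ ball about the target into itself. On a suitable ball it strictly lowers the sample criterion at each point that contains a false interaction. False interactions are thus excluded before any error bound is known, and the bounds then follow from a directional derivative. The only tail bound needed is one truncation inequality, which we prove. The argument also allows a smaller tuning parameter and removes an unstated condition of the original proof. We show by example that the printed theorem requires two corrections.

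*Keywords and phrases:* Interaction estimation; irrepresentability; LASSO; projection; support recovery.

## 1. INTRODUCTION

The effect of one covariate on an outcome often depends on the level of another. Quadratic regression records these dependencies in a $p\times p$ matrix, and the nonzero entries of this matrix are of interest even when $p$ far exceeds the sample size. Building on the principal Hessian matrix of Li (1992), Wang, Jiang and Zhu (2019), hereafter WJZ, proposed to estimate it by minimizing an $\ell_1$-penalized convex loss. They called the method penalized interaction estimation (PIE). Their main result, Theorem 1, says that PIE selects no false interaction, finds all sufficiently strong ones, and obeys error bounds in the entrywise and Frobenius norms. This article gives a short proof of that result. Statement numbers and comments on WJZ refer to the January 2019 preprint; we have not compared it with the journal version.

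### 1.1. Witnesses, Cones and Projections

Three kinds of argument are relevant. The first is the primal–dual witness method (Wainwright, 2009; Ravikumar et al., 2011). One solves the problem restricted to the true support, bounds the error of that solution, and uses the bound to verify the optimality conditions on the other coordinates. WJZ take this route. See Lee, Sun and Taylor (2015) and Li et al. (2015) for versions with general losses.

The second confines the error to a cone and invokes a restricted eigenvalue condition. In this way Tang, Fang and Dong (2020) bound the $\ell_1$ error of essentially the same estimator. Such a bound does not by itself exclude false selections.

The third, which is closest to ours, projects inactive directions onto active ones. The reading of irrepresentability as an $\ell_1$ bound on projection coefficients appears in Tropp (2006). Van de Geer and Bühlmann (2009, Lemma 6.2) exclude false selections by eliminating the active block from the optimality conditions. Van de Geer (2014) uses population projections for random designs and general losses, where a remainder term is controlled through a separate bound on the estimation error.

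### 1.2. Our Contributions

We borrow the projection from these works, together with the standard device of localizing a convex problem. Our tail bound is the classical truncation inequality for semi-exponential variables; see Borovkov (2000) and Fan, Grama and Liu (2017), and Kuchibhotla and Chakrabortty (2022) for statistical uses of the resulting rate. We add two things.

1. We localize to an $\ell_1$ ball, which the projection preserves. A minimizer over the ball can then be compared with its own projection, and this one comparison shows that it has no false entry. The proof needs no estimator restricted to the true support, no dual certificate, no cone and no preliminary error bound. Two short lemmas, both proved here, replace Lemmas 3–7 of WJZ and the three concentration inequalities that those lemmas cite.

2. The shorter proof gives more. It treats every minimizer and all admissible tuning parameters on one event, and it yields a faster rate. It also needs only the sparsity condition that WJZ state, whereas their proof uses a stronger one.

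Section 2 defines the estimator, states the theorems and deduces the statements of WJZ from them. Section 3 contains closing remarks. The proofs are in the Appendix, whose parts A, B and D form the whole proof of Theorem 1.

## 2. THE ESTIMATOR AND ITS PROPERTIES

### 2.1. The Rationale

Let $Y$ be a response and let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, $p\ge2$, have mean $\mathbf u$ and covariance matrix $\Sigma>0$. Define

$$
\Lambda=E\{(Y-EY)(\mathbf x-\mathbf u)(\mathbf x-\mathbf u)^{\mathrm T}\},\qquad
\Omega=\Sigma^{-1}\Lambda\Sigma^{-1}/2,\qquad
\beta=\Sigma^{-1}\operatorname{cov}(\mathbf x,Y). \tag{2.1}
$$

Our theorems concern these parameters and assume no regression model. In the setting of WJZ they are the interactions and the main effects, by the following part of their Proposition 1.

**Proposition 1.** *Suppose that*

$$E(Y\mid\mathbf x)=a_0+(\mathbf x-\mathbf u)^{\mathrm T}\beta_0+(\mathbf x-\mathbf u)^{\mathrm T}\Omega_0(\mathbf x-\mathbf u)$$

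*with $\Omega_0$ symmetric. Suppose also that $\mathbf x=\mathbf u+\Gamma_0\mathbf z$, where the coordinates of $\mathbf z$ are i.i.d. with first four moments $0,1,0,\Delta$. If $\Delta=3$ or $\operatorname{diag}(\Gamma_0^{\mathrm T}\Omega_0\Gamma_0)=0$, then $\beta=\beta_0$ and $\Omega=\Omega_0$.*

### 2.2. Interaction Estimation

Given independent copies $(\mathbf x_i,Y_i)$, $1\le i\le n$, with sample means $\bar{\mathbf x}$ and $\bar Y$, put

$$
\widehat\Sigma=\frac1n\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^{\mathrm T},\qquad
\widehat\Lambda_y=\frac1n\sum_{i=1}^n(Y_i-\bar Y)(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^{\mathrm T}.
$$

For any estimate $\widehat\beta$ of $\beta$, define $\widehat\Lambda_r$ in the same way, with $Y_i-\bar Y-(\mathbf x_i-\bar{\mathbf x})^{\mathrm T}\widehat\beta$ in place of $Y_i-\bar Y$. The PIE criterion is

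$$
\operatorname{tr}(B^{\mathrm T}\widehat\Sigma B\widehat\Sigma)-\operatorname{tr}(B\widehat\Lambda)+\lambda\|B\|_1,\qquad B\in\mathbb R^{p\times p}, \tag{2.2}
$$

where $\|B\|_1=\sum_{k,l}|B_{k,l}|$. We write $\widehat\Omega_y$ for a minimizer when $\widehat\Lambda=\widehat\Lambda_y$, and $\widehat\Omega_r$ when $\widehat\Lambda=\widehat\Lambda_r$. Their supports are $\widehat{\mathcal S}_y$ and $\widehat{\mathcal S}_r$.

### 2.3. Selection and Estimation Properties

For a matrix $A$, let $\|A\|_\infty$ be its largest absolute entry and $\|A\|_L$ its largest absolute row sum. Let $\|A\|$ and $\|A\|_F$ be its spectral and Frobenius norms. An empty matrix has norm zero. Let $\mathcal S$ be the support of $\Omega$, and set

$$
s_p=\max(1,|\mathcal S|),\qquad \Gamma=\Sigma\otimes\Sigma,\qquad
M=\|\Gamma_{\mathcal S,\mathcal S}^{-1}\|_L,\qquad
\kappa=1-\|\Gamma_{\mathcal S^c,\mathcal S}\Gamma_{\mathcal S,\mathcal S}^{-1}\|_L .
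$$

The conditions are those of WJZ.

- (A1) The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.
- (A2) $E\exp(c_1|\mathbf e^{\mathrm T}\mathbf x|^2)\le C_1$ for every unit vector $\mathbf e$.
- (A3) $E\exp(c_1|Y|^\alpha)\le C_1$, where $0<\alpha\le2$.
- (A4) $\kappa>0$.
- (A5) $\mathbf x-\mathbf u$ and $\mathbf u-\mathbf x$ have the same distribution.

In the theorems and their proofs, all further constants are positive and depend only on $c_0,c_1,C_1$ and $\alpha$. The values of $c$ and $C$ may change between occurrences. Write

$$
\delta_n=(n^{-1}\log p)^{1/2},\qquad \epsilon_n(\alpha)=\delta_n+n^{-1}(\log p)^{1+1/\alpha}.
$$

**Theorem 1.** *Assume (A1)–(A4). There are constants $c_2,C_2$ such that, if $s_p\delta_n\le c_2\kappa$, the following holds with probability at least $1-C_2p^{-2}$. For every $\lambda\ge C_2\epsilon_n(\alpha)/\kappa$ a minimizer $\widehat\Omega_y$ exists, and every minimizer satisfies:*

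- *(i) $\widehat{\mathcal S}_y\subseteq\mathcal S$;*
- *(ii) $\widehat{\mathcal S}_y=\mathcal S$, provided that $\min_{(k,l)\in\mathcal S}|\Omega_{k,l}|>M\lambda$;*
- *(iii) $\|\widehat\Omega_y-\Omega\|_\infty\le M\lambda$;*
- *(iv) $\|\widehat\Omega_y-\Omega\|_F\le s_p^{1/2}M\lambda$.*

The quantity $M$ enters the error bounds but not the sample size requirement. Since a single event serves all admissible $\lambda$, the tuning parameter may depend on the data. This matters for the residual-based estimator.

**Theorem 2.** *Assume (A1)–(A5). There are constants $c_3,C_3$ such that, if $s_p\delta_n\le c_3\kappa$, the following holds with probability at least $1-C_3p^{-1}$. For every $\widehat\beta\in\mathbb R^p$ and every*

$$\lambda\ge C_3\{\epsilon_n(\alpha)+\|\widehat\beta-\beta\|_1\,\epsilon_n(2)\}/\kappa,$$

*a minimizer $\widehat\Omega_r$ exists, and every minimizer satisfies (i)–(iv) with the subscript $r$ in place of $y$.*

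### 2.4. Connections to the Original Statements

Put $\gamma=\alpha/(\alpha+1)$ and $\rho_n=n^{-\gamma}\log p$. In their Theorem 1, WJZ treat $\kappa$ as a constant, assume $s_p\delta_n\to0$, and take $\lambda_{1n}$ to be a large multiple of $\rho_n^{1/2}$. They assert four conclusions corresponding to (i)–(iv), up to constants, with probability $1-O(p^{-1})$. The printed statement needs two corrections, both implicit in their proof.

First, their part (i) is printed as $\widehat{\mathcal S}_y^c=\mathcal S^c$. This would make the signal condition in (ii) redundant, and their Lemma 7 gives only the inclusion in our (i). Second, $\rho_n$ must be bounded. Their Lemma 3 is stated for deviations of size at most one and is applied to deviations of order $\rho_n^{1/2}$. Appendix F shows that the statement is false if either correction is omitted.

When $\rho_n=O(1)$ we have

$$\epsilon_n(\alpha)=\delta_n+\rho_n^{1/\gamma}=O(\rho_n^{1/2}).$$

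Thus $\lambda_{1n}$ is admissible, and **Theorem 1 implies all four parts of the main theorem of WJZ**. When $\rho_n\to0$ we even have $\epsilon_n(\alpha)=o(\rho_n^{1/2})$, so the rate improves. When $\rho_n$ is unbounded, Theorem 1 still applies with its own tuning parameter.

The proof of WJZ also uses $Ms_p\delta_n\to0$, in their Appendix D. Their hypotheses do not include a bound on $M$, and (A1) gives only $M\le c_0^2s_p^{1/2}$. We do not need this extra condition.

In their secondary result, Theorem 2, the coefficient of $\|\widehat\beta-\beta\|_1$ in the tuning parameter is stated as $\delta_n$, but the proof uses $(n^{-2/3}\log p)^{1/2}$. For $\rho_n=O(1)$, our Theorem 2 implies the version they prove. It implies the stated version if, in addition, $\|\widehat\beta-\beta\|_1$ is bounded or $\log p=O(n^{1/2})$. The latter is automatic when $\alpha\le1$. In the remaining case the stated version can fail for a general $\widehat\beta$; see Appendix F.

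## 3. DISCUSSION

The saving comes from the order of the steps. A witness proof bounds the error of an auxiliary estimator and then shows that the estimator solves the full problem. Here the error is small from the outset because we minimize over a ball, and the projection is a legitimate competitor because it stays in that ball. Once the support is known, the smallest population eigenvalue shows that the constraint was inactive.

Lemma 2 below uses only convexity and a bound on the gradient, so it applies to nonquadratic losses as well. We have not tried to weaken the requirement that $s_p\delta_n$ be small, and we do not claim that it is optimal.

## Appendix

### Appendix A: A Truncation Lemma

**Lemma 1.** *Let $W_1,\ldots,W_n$ be independent copies of $W$, and suppose that $K=E\{W^2\exp(|W|^\nu)\}<\infty$ for some $0<\nu\le1$. For $L\ge1$ and $t=(nL)^{1/2}+L^{1/\nu}$,*

$$\operatorname{pr}\Big\{\Big|\sum_{i=1}^n(W_i-EW)\Big|>(K+1)t\Big\}\le2(K+1)e^{-L}.$$

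*Proof of Lemma 1.* Let $T_i=\min(W_i,t)$ and $\theta=L/t$. If $T_i>0$, then $\theta T_i\le L(T_i/t)^\nu\le|W_i|^\nu$. The inequality $e^v\le1+v+v^2e^{\max(v,0)}$ therefore gives

$$Ee^{\theta T_i}\le1+\theta EW+\theta^2K\le\exp(\theta EW+\theta^2K).$$

Since $n\theta^2\le L$, Markov's inequality yields

$$\operatorname{pr}\Big\{\sum_i(T_i-EW)>(K+1)t\Big\}\le e^{KL-(K+1)L}=e^{-L}.$$

It also shows that $T_i\ne W_i$ for some $i$ with probability at most $nKt^{-2}\exp(-t^\nu)\le Ke^{-L}$. Add the two bounds and repeat the argument for $-W$. $\square$

### Appendix B: The Projection Lemma

**Lemma 2.** *Let $A$ be a symmetric $q\times q$ matrix whose eigenvalues are at least $\mu>0$. Let $b\in\mathbb R^q$ vanish outside a set $S$, and put $s=\max(1,|S|)$. Suppose that $\|A_{S^c,S}A_{S,S}^{-1}\|_L\le1-\kappa$ with $0<\kappa\le1$. Let $\lambda>0$, and let $f$ be a convex differentiable function on $\mathbb R^q$ such that*

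$$\|\nabla f(h)-Ah\|_\infty\le\kappa\lambda/2\qquad\text{on }\ \mathcal B=\{h:\|h\|_1\le2s\lambda/\mu\}. \tag{B.1}$$

*Then $F(h)=f(h)+\lambda\|b+h\|_1$ attains its minimum on $\mathbb R^q$, and every minimizer satisfies*

$$h_{S^c}=0,\qquad\|h\|_\infty\le\tfrac32\lambda\|A_{S,S}^{-1}\|_L .$$

*Proof of Lemma 2.* Let $h$ be any minimizer of $F$ over the compact set $\mathcal B$, and put $m=\|h_{S^c}\|_1$. Its $A$-orthogonal projection $g$ onto the vectors supported in $S$ is given by

$$g_S=h_S+A_{S,S}^{-1}A_{S,S^c}h_{S^c},\qquad g_{S^c}=0,$$

and satisfies $g^{\mathrm T}A(g-h)=0$. The absolute column sums of $A_{S,S}^{-1}A_{S,S^c}$ are at most $1-\kappa$. Passing from $h$ to $g$ thus removes $\ell_1$ mass $m$ outside $S$ and changes the part in $S$ by at most $(1-\kappa)m$. Hence

$$g\in\mathcal B,\qquad\|b+g\|_1\le\|b+h\|_1-\kappa m,\qquad\|g-h\|_1\le(2-\kappa)m .$$

By convexity of $f$, orthogonality and (B.1),

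$$
0\le F(g)-F(h)\le\{\nabla f(g)-Ag\}^{\mathrm T}(g-h)-\kappa\lambda m\le-\kappa^2\lambda m/2 .
$$

Therefore $m=0$, that is, $h_{S^c}=0$.

Next, if $h-tv\in\mathcal B$ for all small $t>0$, minimality gives $f(h)-f(h-tv)\le t\lambda\|v\|_1$. Divide by $t$, let $t\downarrow0$ and use (B.1) to obtain

$$v^{\mathrm T}Ah\le\tfrac32\lambda\|v\|_1. \tag{B.2}$$

Take $v=h$. Since $h$ is supported in $S$, we get $\mu\|h\|_1^2/s\le h^{\mathrm T}Ah\le\frac32\lambda\|h\|_1$, so $h$ is interior to $\mathcal B$. Then (B.2) holds for every $v$, which means $\|Ah\|_\infty\le\frac32\lambda$. The bound on $\|h\|_\infty$ follows from $h_S=A_{S,S}^{-1}(Ah)_S$.

Finally, if some $h'\notin\mathcal B$ had $F(h')\le F(h)$, the segment from $h$ to $h'$ would meet the boundary of $\mathcal B$ at a minimizer over $\mathcal B$. All such minimizers are interior, so this is impossible. The minimizers over $\mathcal B$ are therefore exactly the global ones. $\square$

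### Appendix C: Proof of Proposition 1

All third moments of $\mathbf z$ vanish. Hence $\operatorname{cov}(\mathbf x,Y)=\Sigma\beta_0$, and the linear term contributes nothing to $\Lambda$. Put $Q=\Gamma_0^{\mathrm T}\Omega_0\Gamma_0$. The $(k,l)$ entry of $E\{(\mathbf z^{\mathrm T}Q\mathbf z-\operatorname{tr}Q)\mathbf z\mathbf z^{\mathrm T}\}$ is $2Q_{k,l}$ if $k\ne l$, and $(\Delta-1)Q_{k,k}$ if $k=l$. Under either hypothesis this matrix equals $2Q$, so $\Lambda=2\Gamma_0Q\Gamma_0^{\mathrm T}=2\Sigma\Omega_0\Sigma$. $\square$

### Appendix D: Proof of Theorem 1

We verify (B.1). Take $c_2\le1$, so that $\delta_n\le s_p\delta_n\le1$, and write $\epsilon_n=\epsilon_n(\alpha)$. Centering $\mathbf x$ and $Y$ leaves (2.1) and (2.2) unchanged and alters only the constants in (A2) and (A3). We may thus assume $\mathbf u=0$ and $EY=0$.

For a unit vector $\mathbf e$, the Cauchy–Schwarz inequality gives $|\mathbf e^{\mathrm T}\Lambda\mathbf e|\le\{EY^2\,E(\mathbf e^{\mathrm T}\mathbf x)^4\}^{1/2}\le C$. By (A1), it follows that $\|\Omega\|\le C$, $\|\Sigma\Omega\|\le C$ and $\|\Omega\|_1\le Cs_p$.

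*The sample moments.* Let $\mathcal U$ consist of the constant $1$ and the coordinates of $\mathbf x$ and of $\Sigma\Omega\mathbf x$. For $U,V\in\mathcal U$, put $R=|Y|^\alpha+U^2+V^2$. Then $Ee^{cR}\le C$ by (A2), (A3) and Hölder's inequality. Moreover,

$$|UV|\le R,\qquad|YUV|^{\alpha/(\alpha+1)}\le R.$$

Lemma 1 therefore applies, with $K\le C$, to small constant multiples of $UV$ with $\nu=1$, and of $YUV$ with $\nu=\alpha/(\alpha+1)$. Let $P_n$ denote the sample average and take $L=4\log p$. A union bound over the at most $(2p+1)^2$ pairs shows that, with probability at least $1-Cp^{-2}$,

$$|(P_n-E)(UV)|\le C\delta_n,\qquad|(P_n-E)(YUV)|\le C\epsilon_n\qquad\text{for all }U,V\in\mathcal U. \tag{D.1}$$

We work on this event, which does not involve $\lambda$.

Put $D=\widehat\Sigma-\Sigma$. Each entry of $D$ or of $\Sigma\Omega D$ has the form $(P_n-E)(UV)-(P_nU)(P_nV)$ with centered $U,V\in\mathcal U$. Also,

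$$
\widehat\Lambda_y=P_n(Y\mathbf x\mathbf x^{\mathrm T})-P_n(Y\mathbf x)\bar{\mathbf x}^{\mathrm T}-\bar{\mathbf x}P_n(Y\mathbf x)^{\mathrm T}+\bar Y(\bar{\mathbf x}\bar{\mathbf x}^{\mathrm T}-\widehat\Sigma).
$$

Since $1\in\mathcal U$, (D.1) gives $\|\bar{\mathbf x}\|_\infty\le C\delta_n$, $|\bar Y|\le C\epsilon_n$ and $\|P_n(Y\mathbf x)\|_\infty\le C(1+\epsilon_n)$. As $\delta_n\le\min(1,\epsilon_n)$, we conclude that

$$\|D\|_\infty+\|\Sigma\Omega D\|_\infty\le C\delta_n,\qquad\|\widehat\Lambda_y-\Lambda\|_\infty\le C\epsilon_n. \tag{D.2}$$

*The gradient.* Identify matrices with vectors in $\mathbb R^{p^2}$. In Lemma 2 take $b=\Omega$, $S=\mathcal S$, $A=2\Gamma$ and $\mu=2c_0^{-2}$. Then $A$ acts by $H\mapsto2\Sigma H\Sigma$, and $\mathcal B$ has radius $c_0^2s_p\lambda$.

Let $f(H)$ be the unpenalized part of (2.2) at $B=\Omega+H$. It is convex, with Hessian $2\widehat\Sigma\otimes\widehat\Sigma$. Since $\widehat\Lambda$ is symmetric and $\Lambda=2\Sigma\Omega\Sigma$,

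$$\nabla f(H)-2\Sigma H\Sigma=2(DBD+\Sigma BD+DB\Sigma)-(\widehat\Lambda-\Lambda).$$

Substitute $B=\Omega+H$. The term $\Sigma\Omega D$ and its transpose $D\Omega\Sigma$ are bounded in (D.2). For the other terms use $\|G_1G_2G_3\|_\infty\le\|G_1\|_\infty\|G_2\|_1\|G_3\|_\infty$. This bounds $D\Omega D$ by $Cs_p\delta_n^2\le C\delta_n$, and each term containing $H$ by $C\delta_n\|H\|_1$. Hence, on $\mathcal B$,

$$\|\nabla f(H)-2\Sigma H\Sigma\|_\infty\le\|\widehat\Lambda-\Lambda\|_\infty+C\delta_n+Cs_p\delta_n\lambda. \tag{D.3}$$

For $\widehat\Lambda=\widehat\Lambda_y$, the right side is at most $C(C_2^{-1}+c_2)\kappa\lambda$, where $C$ does not depend on $c_2$ or $C_2$. So (B.1) holds once $c_2$ is small and $C_2$ is large.

Since $\|A_{S,S}^{-1}\|_L=M/2$, Lemma 2 gives existence, (i) and (iii). By (iii), no entry of $\Omega$ exceeding $M\lambda$ in absolute value is estimated as zero, which with (i) gives (ii). By (i), the error has at most $s_p$ nonzero entries, which with (iii) gives (iv). $\square$

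### Appendix E: Proof of Theorem 2

Take $c_3\le1$ and center the variables as before. Let $\widehat\Lambda[Z]$ denote $\widehat\Lambda_y$ computed with the response $Z$, and put $r=Y-\mathbf x^{\mathrm T}\beta$. By linearity,

$$\widehat\Lambda_r=\widehat\Lambda[r]-\sum_{j=1}^p(\widehat\beta_j-\beta_j)\widehat\Lambda[X_j].$$

The Cauchy–Schwarz inequality and (A1) give $\|\beta\|\le C$. Thus $r$ satisfies (A3) with exponent $\alpha$ and new constants, and each $X_j$ satisfies it with exponent $2$. By (A5), $E(r\mathbf x\mathbf x^{\mathrm T})=\Lambda$ and $E(X_j\mathbf x\mathbf x^{\mathrm T})=0$.

No regression model was used in deriving (D.2), so we may apply it to each of the responses $Y,r,X_1,\ldots,X_p$. With probability at least $1-C(p+2)p^{-2}$, (D.3) holds and, for all $\widehat\beta$,

$$\|\widehat\Lambda_r-\Lambda\|_\infty\le C\{\epsilon_n(\alpha)+\|\widehat\beta-\beta\|_1\epsilon_n(2)\}.$$

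Insert this bound in (D.3) and conclude as in Appendix D. $\square$

### Appendix F: Examples for Section 2.4

These examples are not used in the proofs. In all of them $\mathbf x\sim\mathcal N(0,I_p)$, so that $\kappa=1$ and $M\le1$.

*Equality in (i) needs a signal condition.* Take $p=n$, $Y=X_1^2/n$ and $\alpha=1$, so that $\mathcal S=\{(1,1)\}$. By (D.2), with probability tending to one,

$$\|\widehat\Lambda_y\|_\infty\le2/n+C\epsilon_n(1)<\lambda_{1n}.$$

Then (2.2) is positive at every $B\ne0$, and $\widehat{\mathcal S}_y$ is empty.

*The tuning parameter $\lambda_{1n}$ needs a growth condition.* Take $p=\lceil\exp(n^{3/5})\rceil$, so that $\delta_n\to0$, and let $\xi_i$ be the first coordinate of $\mathbf x_i$. Let $\mathcal E$ be the event that

$$0\le\xi_1-(\log p)^{1/2}\le1,\qquad\Big|\sum_{i=2}^n(\xi_i^j-E\xi_i^j)\Big|\le Cn^{1/2}\quad(1\le j\le4).$$

For large $C$, independence and Chebyshev's inequality give $\operatorname{pr}(\mathcal E)\ge p^{-1/2-o(1)}$, which is not $O(p^{-1})$. On $\mathcal E$,

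$$P_n\xi=O(n^{-1/2}),\qquad P_n\xi^2\to1,\qquad P_n\xi^3\sim n^{-1/10},\qquad P_n\xi^4\sim n^{1/5}.$$

Let $Y=X_1^2$ and $\alpha=1$. Then $\lambda_{1n}$ has order $n^{1/20}$, while $(\widehat\Lambda_y)_{1,1}\sim n^{1/5}$ on $\mathcal E$. A minimizer supported in $\mathcal S=\{(1,1)\}$ must have the entry

$$\{(\widehat\Lambda_y)_{1,1}-\lambda_{1n}\}\big/\big(2\widehat\Sigma_{1,1}^2\big)\sim n^{1/5}/2 .$$

So (i) and (iii) cannot both hold on $\mathcal E$ for large $n$, whatever fixed constants are used.

*The stated residual-based tuning parameter can fail.* Keep $p$ and $\mathcal E$, and take $Y=0$, $\alpha=2$ and $\widehat\beta=(n,0,\ldots,0)^{\mathrm T}$. Now $\rho_n\to0$, and the tuning parameter stated in Theorem 2 of WJZ has order $n^{4/5}$. On $\mathcal E$ we have $|(\widehat\Lambda_r)_{1,1}|\sim n^{9/10}$. Hence the zero matrix is not a minimizer for large $n$, although $\mathcal S$ is empty.
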